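# Hub-and-Spokes Power Grids: Hub Inertia and the Infinite-Period Bifurcation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hub-and-spokes grid loses its synchronized mode in a saddle-node when one line reaches capacity. We ask when this event is an infinite-period bifurcation, so that removing the overload undoes it. The answer depends on the inertia of the hub, which does not appear in the synchronization condition. If the spokes are overdamped, a sufficiently heavy hub always makes the loss hysteretic. When the overloaded generator has vanishingly small damping and correspondingly small inertia, we locate the onset of hysteresis for any number of spokes. It is the binding threshold of a Schrödinger operator built from the impulse response of the hub. If the overloaded line is also weak, the threshold becomes $KM/D^2=j_0^2/4\pi\approx0.4602$, and we obtain the leading-order width of the hysteresis loop. Here $K$ is the capacity of that line, $M$ the hub inertia, $D$ the total damping of the other machines, and $j_0$ the first zero of the Bessel function $J_0$. Finally, three machines suffice to produce infinite-period bifurcations with any sufficiently large number of pole slips per period.

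## I. Introduction

Walth, Sajadi, Carbone and Hodge [1] model a proposed lunar grid as a heavy central generator joined to light solid state generators. They show that a stable synchronized mode exists exactly when every line is below capacity. On the basis of simulations, they identify its disappearance as an infinite-period bifurcation. In such a bifurcation a slight overload causes rare pole slips, which stop once the overload is removed. This is a global property, and the fixed points do not decide it.

For one machine on an infinite bus, the alternative between an infinite-period bifurcation and hysteresis is classical, and is decided by that machine's own inertia [2], [3]. For networks, earlier work treats the local saddle-node [4], hysteresis of inertial oscillators [5], and collective hysteresis on stars without inertia [6]. Closest to our setting, Niehues et al. [7] couple one rapidly rotating machine to the linear response of the others by averaging. Also, a hub with a single inertia-free spoke is a phase-locked loop with a lead-lag filter, whose heavy-hub limit is described by Richman's averaged pull-in formula [8]. Averaging does not follow the orbit that leaves the saddle-node, and we know of no previous criterion for the return of that orbit in a heterogeneous network.

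We ask how heavy the hub can be before that orbit fails to return. Each slip of the overloaded generator gives the hub a small impulse, in the direction that worsens the overload. A heavy hub retains this impulse long enough to provoke the next slip. Our central result turns this mechanism into a sharp spectral criterion in the limit of a weakly damped generator.

The reduction follows the idea of the canonical model for neurons near an infinite-period bifurcation [9], [10]. In that literature, an exponentially decaying input is known to lead to Bessel functions [11]. Because our question concerns infinite times, we prove the estimates we need directly.

## II. Results

### A. Dynamic Model

We use the lossless swing equations of [1], with hub $1$, inertias $m_i=2H_i/\omega_R>0$, dampings $D_i>0$, and couplings $K_i=K_{1i}>0$. Put $P_i=A_i-D_i\Delta\omega_{sync}$, where $A_i$ is the power injection and $\Delta\omega_{sync}=\sum A_i/\sum D_i$. In the synchronous frame,

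$$
\begin{aligned}
m_1\ddot\delta_1+D_1\dot\delta_1&=\sum_{i=2}^n\big(K_i\sin(\delta_i-\delta_1)-P_i\big),\\
m_i\ddot\delta_i+D_i\dot\delta_i&=P_i-K_i\sin(\delta_i-\delta_1),\qquad i\ge2.
\end{aligned}\tag{1}
$$

We regard $P_2,\dots,P_n$ as parameters. Spokes $2,\dots,n-1$ are *healthy*: $P_i=K_i\sin\alpha_i$ with $|\alpha_i|<\pi/2$. Together with the hub they form the *core*. Generator $n$ has $P_n=\mu K_n$ with $\mu$ near $1$. The case of $\mu$ near $-1$ is symmetric. We write

$$
M=m_1,\quad K=K_n,\quad d=D_n,\quad D=\sum_{i<n}D_i,\quad
\beta=\frac{m_nK}{d^2},\quad \lambda=\frac{KM}{D^2}.
$$

Let $x=\delta_n-\delta_1-\pi/2$ and $\omega=\dot\delta_n$. The core state $z$ consists of $u=-\dot\delta_1$ and, for each healthy spoke, $u_i=-\dot\delta_i$ and $\xi_i=\delta_i-\delta_1-\alpha_i$. Then

$$
\dot x=\omega+u,\qquad m_n\dot\omega+d\omega=p:=K(\mu-\cos x),\qquad
\dot z=\mathcal Az+\frac pM\mathbf e+O(|z|^2).\tag{2}
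$$

Here $\mathbf e$ is the unit vector of the coordinate $u$. The matrix $\mathcal A$ describes a damped network of masses and springs of stiffness $K_i\cos\alpha_i>0$, so its eigenvalues have negative real parts.

### B. Two Ways to Lose Synchronization

At $\mu=1$ the origin of (2) has one zero eigenvalue, and the others are stable. On the center manifold,

$$
\dot x=K(d^{-1}+D^{-1})(\mu-1+x^2/2)+\cdots .
$$

The origin is therefore a nondegenerate saddle-node, and exactly one orbit $\Gamma$ leaves it. A *slip* is an upward passage of $x$ through an odd multiple of $\pi$. A solution is *running* if $\liminf_{t\to\infty}x(t)/t>0$.

We call the loss of synchronization **infinite-period of order $N$** if $\Gamma$ tends to $(x,\omega,z)=(2\pi N,0,0)$ outside the strong stable manifold of that point. Shilnikov's theorem [12] then applies. For small $\mu-1>0$, a small neighborhood of the loop contains exactly one periodic orbit. This orbit is stable, makes $N$ turns, and has a period that diverges as $\mu\downarrow1$.

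We call the loss **hysteretic** if there are an open set $\mathcal U$ meeting $\Gamma$ and an open interval $I\ni1$ such that every solution starting in $\mathcal U$ is running, for every $\mu\in I$. In this case the grid can keep slipping after the stable synchronized mode has been restored. The two cases exclude each other.

### C. Heavy Hubs

**Result 1.** *Suppose that $m_iK_i\le D_i^2/4$ for $i=2,\dots,n$, and fix all machine and line parameters except $M$. For all sufficiently large $M$ the loss is hysteretic, with an interval $I$ independent of $M$.*

Against an infinite bus, each of these spokes would undergo an infinite-period bifurcation. A heavy hub therefore behaves differently from an infinite bus, and the description in [1] requires a restriction on $M$. The proof is in Supplementary Note 1.

### D. The Threshold

We use the following classical fact [2], [3]. There is a constant $\beta_0\approx0.70$ such that, for $0<\beta<\beta_0$, the orbit leaving the saddle-node of

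$$
\beta\ddot x+\dot x=1-\cos x\tag{3}
$$

tends to $x=2\pi$ along the center direction. We fix $\beta$ in this range, so that generator $n$ is not hysteretic on its own.

Let $h(t)=M^{-1}\mathbf e^Te^{\mathcal At}\mathbf e$ be the response of the hub frequency to a unit impulse in the linearized core. Consider

$$
\ddot\psi+\pi K\sum_{t_j\le t}h(t-t_j)\,\psi=0,\qquad \psi(0)=0,\quad\dot\psi(0)=1,\tag{4}
$$

where $0=t_1<t_2<\cdots$ are the zeros of $\psi$ itself. Each zero represents a slip and launches a new copy of $h$. Define $K_c\in(0,\infty)$ by

$$
\frac1{\pi K_c}=\sup_\varphi\frac{\int_0^\infty h\varphi^2\,dt}{\int_0^\infty\dot\varphi^2\,dt},\tag{5}
$$

over bounded $\varphi\ne0$ with $\varphi(0)=0$ and $\dot\varphi\in L^2$. This is the coupling beyond which the Dirichlet operator $-\partial_t^2-\pi Kh$ has a bound state.

**Result 2.** *Fix any core, $K>0$, and $\beta\in(0,\beta_0)$. The following hold for all sufficiently small $d$.*

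*(a) If the solution of (4) has exactly $N$ zeros and is unbounded, the loss is infinite-period of order $N$.*

*(b) If $K<K_c$, the loss is infinite-period of order one. If $K>K_c$, it is not of order one.*

*(c) If $K_c<K<K'$, the loss is hysteretic. Here $K'>K_c$ depends only on the core, and $K'=\infty$ when $h\ge0$.*

The condition $h\ge0$ holds whenever the hub is heavy enough. The threshold also obeys bounds whose constants do not depend on the number of spokes:

$$
\frac{D_1^2}{2\pi}\le K_cM\le\frac{3D^2}{\pi}.\tag{6}
$$

The upper bound holds for every core. The lower bound holds if $m_i/D_i\le M/D_1$ for each healthy spoke. The proofs are in Supplementary Notes 2 through 5.

### E. A Small Spoke and the Width of the Hysteresis Loop

When the overloaded line is also weak, the details of the core drop out. Let $\zeta(T)$ be the largest Dirichlet eigenvalue on $(0,T)$ of

$$
\partial_s^2+\frac{\pi\lambda e^{-s}}{1-e^{-T}},
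\qquad\text{and put}\qquad
w(\lambda)=\frac2{\lambda^2}\sup_{T>0}\zeta(T).\tag{7}
$$

**Result 3.** *Fix $D_1$, the healthy spokes, $\beta\in(0,\beta_0)$, and $\lambda,g>0$. Put $M=\lambda D^2/K$. The following hold for all sufficiently small $d$ and $K$, with no relation required between the two.*

*(a) The loss is infinite-period of order one if $\lambda<j_0^2/4\pi$, and hysteretic if $\lambda>j_0^2/4\pi$.*

*(b) Let $\lambda>j_0^2/4\pi$. At any sufficiently late slip of $\Gamma$, reset the load to $\mu=1-g\,d^2/D^2$. The resulting solution is running if $g<w(\lambda)$, and tends to a fixed point if $g>w(\lambda)$.*

The width $w(\lambda)$ is positive above the threshold. It tends to $1/2$ as $\lambda\to\infty$, in agreement with Richman's formula. The proofs are in Supplementary Note 6.

### F. Bursts of Slips

If $h$ changes sign, the core can eventually halt the slipping that it first sustained.

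**Result 4.** *For every sufficiently large integer $N$, there is a three-machine grid (1) whose loss of synchronization is infinite-period of order $N$.*

In such a grid, an arbitrarily small overload produces bursts of $N$ slips separated by long quiet intervals. The construction is in Supplementary Note 7.

## III. Perspectives

The condition in [1] determines when synchronization is lost. The ratio $KM/D^2$ governs whether the overload of a small spoke can be undone without a further reduction of load. If all machines have the same ratio of inertia to damping, then $\lambda\le\beta d/D$, and a small spoke never reaches the threshold. The effect therefore depends on the contrast between a heavy hub and light spokes.

For design purposes, (5) requires only a small-signal response at the hub. Result 3 shows that the admissible hub inertia grows with the square of the damping.

Results 2 and 3 are asymptotic. We give no error rate, and we do not treat equality at the thresholds. When $h$ changes sign and $K$ is far above $K_c$, Result 2(a) is a sufficient test and not a complete classification.

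## References

[1] M. Walth, A. Sajadi, M. Carbone, and B. M. Hodge, "Lunar power grid: Network structure and spontaneous synchronization," arXiv:2404.06374, 2024.

[2] M. Levi, F. C. Hoppensteadt, and W. L. Miranker, "Dynamics of the Josephson junction," *Quart. Appl. Math.*, vol. 36, 1978.

[3] S. Schecter, "The saddle-node separatrix-loop bifurcation," *SIAM J. Math. Anal.*, vol. 18, 1987.

[4] D. Manik et al., "Supply networks: Instabilities without overload," *Eur. Phys. J. Special Topics*, vol. 223, 2014.

[5] S. Olmi, A. Navas, S. Boccaletti, and A. Torcini, "Hysteretic transitions in the Kuramoto model with inertia," arXiv:1406.3724, 2014.

[6] B. C. Coutinho, A. V. Goltsev, S. N. Dorogovtsev, and J. F. F. Mendes, "Kuramoto model with frequency-degree correlations on complex networks," arXiv:1211.5690, 2012.

[7] J. Niehues et al., "Resonant solitary states in complex networks," arXiv:2401.06483, 2024.

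[8] D. Richman, "Color-carrier reference phase synchronization accuracy in NTSC color television," *Proc. IRE*, vol. 42, 1954.

[9] G. B. Ermentrout and N. Kopell, "Parabolic bursting in an excitable system coupled with a slow oscillation," *SIAM J. Appl. Math.*, vol. 46, 1986.

[10] F. C. Hoppensteadt and E. M. Izhikevich, *Weakly Connected Neural Networks*. Springer, 1997.

[11] A. Tonnelier, H. Belmabrouk, and D. Martinez, "Event-driven simulations of nonlinear integrate-and-fire neurons," *Neural Comput.*, vol. 19, 2007.

[12] L. P. Shilnikov, A. L. Shilnikov, D. V. Turaev, and L. O. Chua, *Methods of Qualitative Theory in Nonlinear Dynamics, Part II*. World Scientific, 2001, Sec. 12.1.

[13] C. Baesens and R. S. MacKay, "A novel preserved partial order for cooperative networks of units with overdamped second order dynamics, and application to tilted Frenkel–Kontorova chains," *Nonlinearity*, vol. 17, 2004.

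[14] V. Bargmann, "On the number of bound states in a central field of force," *Proc. Natl. Acad. Sci. USA*, vol. 38, 1952.

---

# Supplementary Information

Angles are lifted to the real line, and $c,C$ denote positive constants that may change from line to line. The energy

$$
\tfrac12\sum_i m_i\dot\delta_i^2-\sum_{i\ge2}\big(P_i(\delta_i-\delta_1)+K_i\cos(\delta_i-\delta_1)\big)
$$

has derivative $-\sum D_i\dot\delta_i^2$. Velocities are bounded in forward time, and fixed points are isolated. By LaSalle's principle, every solution with bounded line angles tends to a fixed point.

## Supplementary Note 1: Heavy Hubs

Constants in this note do not depend on $M$. For $|\mu-1|\le1$, the open set $\{|\dot\delta_i|<4K_i/D_i,\ i\ge2\}$ is forward invariant and contains $\Gamma$. We work in this set.

**Comparison.** For a spoke $i$, put $\tau_i=m_i/D_i$, $\theta=\delta_i-\delta_1$, and $\tilde\theta=\theta+2\tau_i\dot\delta_i$. Then

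$$
\dot\theta=u+\frac{\tilde\theta-\theta}{2\tau_i},\qquad
\dot{\tilde\theta}=u+\frac{\theta-\tilde\theta}{2\tau_i}+\frac{2(P_i-K_i\sin\theta)}{D_i}.
$$

Since $m_iK_i\le D_i^2/4$, this system is cooperative, as in [13]. Its solutions are monotone in the initial data and in the input $u$.

A healthy spoke has equilibria for the constant inputs $\pm a_0$, if $a_0$ is small. Comparing with their $2\pi$-translates shows that $\xi_i$ changes by at most $C$ on any interval where $|u|\le a_0$.

For generator $n$, let $0<a\le a_0$ and $K|\mu-1|/d\le a/2$. The constant input $a$ gives

$$
\tau_n\ddot x+\dot x=G(x):=a+\frac Kd(\mu-\cos x)\ge\frac a2+\frac Kd(1-\cos x).
$$

The region $\dot x\ge G/2$ is forward invariant because $\tau_n|G_x|\le1/4$. In this region a full turn takes at most $C/\sqrt a$. By comparison, on any interval of length $T$ where $u\ge a$,

$$
\Delta x\ge c\sqrt a\,T-C.\tag{S1}
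$$

**A barrier.** The quantity $\mathcal N=Mu+\sum_{1<i<n}(m_iu_i-D_i\xi_i)$ satisfies exactly

$$
\dot{\mathcal N}=p-Du=m_n\dot\omega+d\dot x-(D+d)u.\tag{S2}
$$

Hence there are $a_1,C_1>0$ with the following property. If $a\le a_1$ and $a\le u\le3a$ on an interval of length $T$, then

$$
M\Delta u\ge\big(c\sqrt a-3(D+d)a\big)T-C_1\ge aT-C_1.
$$

Suppose also that $a>C_1/M$. A solution that reaches $u\ge2a$ can then never fall to $a$, and it must at some later time exceed $3a$. By (S1) it is running.

At $\mu=1$ we may repeat this argument with $\min(3a/2,a_1)$ in place of $a$. Thus, for large $M$, any solution that reaches $u=4C_1/M$ later enters $\mathcal U=\{u>2a_1\}$. Every solution from $\mathcal U$ is running when $|\mu-1|<da_1/2K$.

**The orbit $\Gamma$ reaches the barrier.** Consider the maximal interval $(-\infty,t_0)$ on which $|u|<4C_1/M$ along $\Gamma$. Each healthy spoke starts at an exponentially stable equilibrium and receives an input of size $O(1/M)$. Hence $\xi_i,u_i=O(1/M)$ on this interval. By (S2), $\dot{\mathcal N}=p-D\mathcal N/M+O(M^{-2})$, so

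$$
Mu(t)=\int_{-\infty}^te^{-D(t-r)/M}p(r)\,dr+O(1/M).\tag{S3}
$$

Since $p\ge0$, a finite $t_0$ must have $u(t_0)=4C_1/M$, as desired.

Suppose that $t_0=\infty$. Then $x$ must leave $[-1,1]$, since otherwise $\Gamma$ would return to the origin despite having lost energy. As $|\dot x|\le C$, the integral in (S3) is at least $c$ at the exit time. Therefore $u\ge c/M$ throughout the following interval of length $M$. On that interval, (S1) gives

$$
\int p\,dt=d\,\Delta x+O(1)\ge c\sqrt M-C.
$$

For large $M$, this and (S3) contradict $M|u|<4C_1$. Result 1 follows. ∎

## Supplementary Note 2: Rescaling and a Bound for All Times

We treat two regimes together. Both have $\lambda$ and $\beta$ fixed.

- In **regime I**, the core is fixed and $d\to0$.
- In **regime II**, $d\to0$ and $M\to\infty$, with the rest of the core fixed.

"Near the limit" means that $d$, and in regime II also $1/M$, is sufficiently small. Constants do not depend on these quantities.

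The connecting orbit of (3) has $\dot x>0$, so it is a graph $\dot x=q(x)$. We extend $q$ periodically. The orbit leaves and arrives along the center direction, so $q\sim1-\cos x$ at both ends. Therefore

$$
\rho(x):=\frac{1-\cos x}{q(x)}=1+\beta q_x(x)
$$

is continuous, positive and periodic, with $\rho(0)=1$. Set

$$
s=\frac{Dt}M,\quad \epsilon=\frac d{\lambda D},\quad \mu=1+2\epsilon^2\sigma,\quad
z=\frac{2\epsilon D}My,\quad \omega=\frac DM\Big(\frac{q(x)}\epsilon+2\epsilon\eta\Big),
$$

$$
\tan\frac x2=\epsilon v,\qquad v=\tan\vartheta,\qquad V=\mathbf e^Ty,\qquad L=\frac MD\mathcal A,\qquad \Lambda=\pi\lambda.
$$

We take $\vartheta$ continuous, so that slips occur at $\vartheta\in\pi/2+\pi\mathbb Z$. With primes denoting $s$-derivatives, (2) becomes

$$
v'=v^2/\rho+(\eta+V)(1+\epsilon^2v^2),\tag{S4}
$$

$$
\beta\epsilon\eta'=\sigma-\rho\eta-(\rho-1)V,\tag{S5}
$$

$$
y'=Ly+\frac\lambda2\,\frac{\mu-\cos x}{\epsilon}\,\mathbf e+O(\epsilon|y|^2).\tag{S6}
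$$

With $X=x+\beta q(x)+2\beta\epsilon^2\eta$, the forcing has two useful forms:

$$
\frac{\mu-\cos x}\epsilon=2\epsilon\Big(\sigma+\frac{v^2}{1+\epsilon^2v^2}\Big)=X'-2\epsilon V.\tag{S7}
$$

There is $\gamma\in(0,1)$ such that

$$
\|e^{Ls}\|\le Ce^{-\gamma s},\qquad \int_0^\infty(1+s)\|Le^{Ls}\|\,ds\le C,\qquad |\mathbf e^TL|\le C.\tag{S8}
$$

This is clear in regime I. In regime II, only the hub row of $\mathcal A$ depends on $M$, and it is proportional to $1/M$. At $1/M=0$ there is a simple eigenvalue zero, and all other eigenvalues are stable. The left null vector is $\mathbf e^T$. The right null vector has $u=u_i=1$ and $K_i\cos\alpha_i\,\xi_i=D_i$. The zero eigenvalue therefore moves to $-D/M+O(M^{-2})$.

If $\Pi$ is the spectral projection of this eigenvalue, then

$$
e^{Ls}=e^{-\chi s}\Pi+\Theta(s),\qquad \chi\to1,\qquad \mathbf e^T\Pi\to\mathbf e^T,\qquad
\|\Theta\|+M^{-1}\|\Theta'\|\le Ce^{-cMs}.
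$$

This proves (S8). Moreover $\mathbf e^T\Theta=\mathbf e^T(1-\Pi)\Theta=o(1)e^{-cMs}$. Hence $\mathbf e^Te^{Ls}\to e^{-s}\mathbf e^T$ uniformly, and $h>0$ for large $M$.

**Lemma 1.** *For every $R_0$ there is $R$ such that, near the limit, $|y(0)|,|\eta(0)|,|\sigma|\le R_0$ implies $|y|,|\eta|\le R$ for all $s\ge0$. Along such solutions, $x$ crosses odd multiples of $\pi$ only upward.*

*Proof.* Suppose that $|y|\le R$ on $[0,s]$, where $R>R_0+1$. By (S5), $|\eta|\le CR$ there. For small $\epsilon$, the derivative $x'=q/\epsilon+2\epsilon(\eta+V)$ is positive at odd multiples of $\pi$.

Between slips, $v$ travels from $-\infty$ to $+\infty$ with $v'\le C(v^2+R)$. Slips are therefore at least $c/\sqrt R$ apart, and

$$
|X(s)-X(r)|\le C\big(1+\sqrt R\,(s-r)\big),\qquad 0\le r\le s.
$$

Integration by parts gives

$$
\int_0^se^{L(s-r)}\mathbf e\,X'(r)\,dr=e^{Ls}\mathbf e\,(X(s)-X(0))+\int_0^sLe^{L(s-r)}\mathbf e\,(X(r)-X(s))\,dr.
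$$

By (S6)–(S8), $|y(s)|\le C(R_0+1+\sqrt R+\epsilon R^2)$. Choose $R$ large and then $\epsilon$ small, so that this is less than $R$. The bound then persists for all time. Enlarging $R$ covers $\eta$. ∎

The first form of (S7) gives a further estimate. If $v$ stays bounded on $[s_1,s_2]$ as we approach the limit, then

$$
|y(s_2)|\le CRe^{-\gamma(s_2-s_1)}+O(\epsilon).\tag{S9}
$$

## Supplementary Note 3: The Limit System

The limit system is

$$
\vartheta'=\sin^2\vartheta+(\sigma+V)\cos^2\vartheta,\qquad y'=Ly,\qquad
y\mapsto y+\Lambda\mathbf e\ \text{ at each slip}.\tag{S10}
$$

In regime II it is read with $y=V$ scalar, $L=-1$, and $\mathbf e=1$. The substitution $\tan\vartheta=-\psi'/\psi$ turns its first equation into $\psi''+(\sigma+V)\psi=0$, and slips into zeros of $\psi$.

In the actual system, let $\ell$ be the integer with $x-2\pi\ell\in[-\pi,\pi)$, and put

$$
\hat y=y-\tfrac\lambda2(X-2\pi\ell)\mathbf e.
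$$

This jumps by exactly $\Lambda\mathbf e$ at each slip. The *mark* of a slip is the value of $\hat y$ just after it, or of $y$ in the limit system. In regime II, marks and limits of $\hat y$ refer only to the component $\mathbf e^T\hat y$.

**Lemma 2.** *Take solutions as in Lemma 1 along a sequence approaching the limit. Suppose that $\sigma$ and $\hat y(0)$ converge, and that $\vartheta(0)$ converges within $[-\pi/2,\pi/2)$. Then $\vartheta$ converges locally uniformly to the corresponding solution of (S10). Slip times and marks converge to those of (S10), and any additional slip times tend to infinity. At positive times other than limiting slips, $\eta-\sigma\to0$.*

*Proof.* By (S4),

$$
\vartheta'=\sin^2\vartheta/\rho+(\eta+V)(\cos^2\vartheta+\epsilon^2\sin^2\vartheta).
$$

By Lemma 1 these derivatives are uniformly bounded, so a subsequence of the functions $\vartheta$ converges locally uniformly. Also $\vartheta'\ge c$ whenever $|\cos\vartheta|\le c$. The limiting slips are therefore isolated, and slip times converge.

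Away from the limiting slips, $x-2\pi\ell\to0$ locally uniformly. There $\rho\to1$, $X-2\pi\ell\to0$, and $y-\hat y\to0$. By (S5), also $\eta-\sigma\to0$ there for $s>0$. Between slips,

$$
\hat y'=L\hat y+\tfrac\lambda2(X-2\pi\ell)L\mathbf e+O(\epsilon).
$$

In the variation of constants formula, the contribution of the middle term tends to zero by dominated convergence. In regime II we first multiply by $\mathbf e^T$ and use that $\mathbf e^TLe^{Ls}$ is bounded, by (S8). Thus the marks converge, and $V$ converges boundedly almost everywhere.

The limit solves (S10). Solutions of (S10) are unique, so the whole sequence converges. ∎

For a mark $Y$ in (S10), let $T(Y)\le\infty$ be the time to the next slip. When it is finite, the next mark is

$$
\mathcal P(Y)=e^{LT(Y)}Y+\Lambda\mathbf e.
$$

A closed set $B$ is a *trap* if $T<\infty$ on $B$ and $\mathcal P(B)\subset\operatorname{int}B$.

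**Lemma 3.** *Fix $R_0$, and let $B$ be a trap at $\sigma=\sigma_0$. Near the limit and for $\sigma$ near $\sigma_0$, every solution as in Lemma 1 with one mark in $B$ is running, and all its later marks lie in $B$.*

*Proof.* It suffices to find $T_0$ such that a mark in $B$ is always followed within time $T_0$ by a next slip, whose mark is again in $B$. If this fails, take counterexamples approaching the limit with $\sigma\to\sigma_0$ and $T_0\to\infty$. Restart each at the offending slip. By Lemma 1, a subsequence of the starting marks converges to some $Y\in B$. By Lemma 2, the next slips have times tending to $T(Y)$ and marks tending to $\mathcal P(Y)\in\operatorname{int}B$. This is a contradiction. ∎

## Supplementary Note 4: Departure from and Return to the Saddle-Node

Let $\sigma=0$, and put $\|y\|_*=\sup_{s\ge0}e^{\gamma s}|e^{Ls}y|$. Then $|y|\le\|y\|_*\le C|y|$, and $e^{Ls}$ contracts this norm at rate $\gamma$. For $0<a\le1/8$ and $v_0=\gamma/8$, consider

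$$
\mathcal C_a=\{0<|v|\le v_0,\quad \|y\|_*\le av^2,\quad|\eta|\le av^2\}.
$$

On this set $\rho\to1$ uniformly. Near the limit, (S4) therefore gives $v^2/2\le v'\le2v^2$, and hence $|(av^2)'|\le\gamma av^2/2$.

On the face $\|y\|_*=av^2$, (S6) and (S7) bound the upper derivative of $\|y\|_*$ by $-\gamma av^2+C\epsilon v^2$. On the face $|\eta|=av^2$, (S5) gives $|\eta|'\le-av^2/(2\beta\epsilon)$. For fixed $a$ and near the limit, solutions can thus leave $\mathcal C_a$ only through $v=v_0$.

**Departure.** Start at $(v,y,\eta)=(v_1,0,0)$ and let $v_1\downarrow0$. A limit point of the exit states has its entire past in $\mathcal C_a$ and tends backward to the origin. It therefore lies on $\Gamma$. Since $a$ is arbitrary, $\Gamma$ crosses $v=v_0$ with $y,\eta\to0$ in the limit.

Apply Lemma 2 from this crossing. The first mark of $\Gamma$ tends to $\Lambda\mathbf e$, and the subsequent motion converges to the solution of (S10) from that mark. In regime I this is (4) in rescaled time, because

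$$
\Lambda\mathbf e^Te^{Ls}\mathbf e=(M/D)^2\,\pi Kh(t).
$$

**Return.** Suppose that the limiting $\psi$ has exactly $N$ zeros and is unbounded. After the last zero its potential decays exponentially. Hence $\psi$ is asymptotically linear with nonzero slope, and $v=-\psi'/\psi\sim-1/s$.

Choose a large fixed time at which the exponential term in (S9) is much smaller than $s^{-2}$. By Lemma 2, near the limit, $\Gamma$ has made exactly $N$ slips by that time and lies in $\mathcal C_{1/8}\cap\{v<0\}$. It stays there and converges to the saddle-node. Since $v'\le2v^2$, the convergence is not exponential, so $\Gamma$ avoids the strong stable manifold.

This proves Result 2(a), and the same statement in regime II. ∎

**Hysteresis.** Suppose instead that some trap at $\sigma=0$ contains $\Lambda\mathbf e$ in its interior. Near the limit, the first mark of $\Gamma$ lies in that interior. By continuity, so does the first mark of every solution starting near the crossing $v=v_0$, for $\mu$ near $1$. By Lemma 3, the loss is hysteretic.

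## Supplementary Note 5: The Threshold

Put $k(s)=\mathbf e^Te^{Ls}\mathbf e$, with $L$ as in (S10). Let $1/\Lambda_c$ be the supremum in (5) with $k$ in place of $h$. In regime I, $\Lambda_c=\pi K_cM/D^2$. Slow cutoffs show that compactly supported test functions give the same supremum.

Let $\psi''+\Lambda k\psi=0$ with $\psi(0)=0$ and $\psi'(0)=1$. By Sturm's oscillation theorem, $\psi$ has a positive zero exactly when $\Lambda>\Lambda_c$. Exponential decay of $k$ gives $\psi=b_1s+b_0+o(1)$ with $(b_1,b_0)\ne(0,0)$. The Volterra equation for $\psi$ shows that $\psi(s)/s$ depends on the potential in a locally Lipschitz way, uniformly in $s$, when potentials are measured in an exponentially weighted supremum norm.

If $b_1=0$, integration by parts gives $\int\psi'^2=\Lambda\int k\psi^2$, so $\Lambda\ge\Lambda_c$. If $\psi>0$ and $b_1>0$, the same holds for nearby $\Lambda$, so $\Lambda<\Lambda_c$. Consequently:

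- For $\Lambda<\Lambda_c$, $\psi$ is positive and unbounded.
- For $\Lambda=\Lambda_c$, the solution $\psi_c$ is positive and tends to a positive constant.
- For $\Lambda>\Lambda_c$, $\psi$ has a second zero.

In the last case $\Gamma$ slips at least twice, and by Lemma 1 slips cannot be undone. Together with Note 4, this proves Result 2(b).

**Result 2(c) when $h\ge0$.** Let $\Lambda>\Lambda_c$. Put

$$
\nu(y)=\sup_{s\ge0}e^{\gamma s}\max(-\mathbf e^Te^{Ls}y,0),\qquad B=\{Y:\nu(Y-\Lambda\mathbf e)\le a\}.
$$

The function $\nu$ is continuous. A mark in $B$ produces a potential $V\ge\Lambda k-a$, so $T<\infty$ on $B$ if $a>0$ is small. Since $k\ge0$, we have $\nu(Y)\le a$ on $B$. Hence $\nu(\mathcal P(Y)-\Lambda\mathbf e)\le e^{-\gamma T(Y)}a<a$. Thus $B$ is a trap with $\Lambda\mathbf e$ in its interior.

**Result 2(c) in general.** Let $\Delta=\Lambda-\Lambda_c>0$ be small, and let $B$ be the closed ball of radius $a\Delta$ about $\Lambda\mathbf e$. For a small fixed $a$ and every $Y\in B$, the potential $V=\mathbf e^Te^{Ls}Y$ satisfies

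$$
\int(\psi_c'^2-V\psi_c^2)\le-\frac\Delta{\Lambda_c}\int\psi_c'^2+Ca\Delta<0.
$$

Hence $T(Y)<\infty$. The corresponding solution differs from $\psi_c$ by at most $C\Delta s$, while $\psi_c\ge c\min(s,1)$. Therefore $T(Y)\ge c/\Delta$, and

$$
|\mathcal P(Y)-\Lambda\mathbf e|\le Ce^{-c/\Delta}<a\Delta
$$

for small $\Delta$. Again $B$ is a trap. ∎

**The bounds (6).** Write the linearized core as $\mathsf m\ddot\phi+\mathsf D\dot\phi+\mathsf C\phi=0$, where $\mathsf C$ is the weighted Laplacian. With $\phi(0)=0$ and $\dot\phi(0)=e_1/M$, we have $h=\dot\phi_1$. Summing the equations and integrating gives $\int_0^\infty h=1/D$.

The Laplace transform of $h$ is $\hat h(a)=e_1^T(a\mathsf m+\mathsf D+\mathsf C/a)^{-1}e_1$. Matrix comparison gives $\hat h(a)\le1/(aM)$ and $\hat h(2a)\ge\hat h(a)/2$. Take $\varphi=1-e^{-at}$ with $a=3D/M$. Then

$$
\int h\varphi^2=\frac1D-2\hat h(a)+\hat h(2a)\ge\frac1{2D},\qquad \int\dot\varphi^2=\frac{3D}{2M}.
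$$

This is the upper bound.

For the lower bound, let $\mathcal T$ and $\mathcal V$ be the kinetic and potential energies of $\phi$, and let $E=\mathcal T+\mathcal V$. Differentiation shows that $\dot\phi(t)^T\mathsf m\dot\phi(r)-\phi(t)^T\mathsf C\phi(r)$ depends only on $t+r$. Hence

$$
h(2t)=2\mathcal T(t)-2\mathcal V(t),
$$

and in particular $\int\mathcal V\le\int\mathcal T$.

With $\tau=M/D_1$, the hypothesis gives $\dot E\le-2\mathcal T/\tau$. Thus $\int E\le2\int\mathcal T\le\tau E(0)=\tau/2M$, and

$$
\int_0^\infty t\,h_+\,dt\le8\int_0^\infty t\,\mathcal T\,dt\le4\tau\int_0^\infty E\,dt\le\frac{2M}{D_1^2}.
$$

As in Bargmann's bound [14], inserting $\varphi(t)^2\le t\int\dot\varphi^2$ into (5) completes the proof. ∎

## Supplementary Note 6: A Small Spoke

In regime II, $k=e^{-s}$. The function $J_0(j_0e^{-s/2})$ solves $\psi''+(j_0^2/4)e^{-s}\psi=0$. It vanishes at $0$ and is positive and bounded afterward. By Note 5, $\Lambda_c=j_0^2/4$.

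For $\Lambda<\Lambda_c$, Note 4 gives an infinite-period bifurcation of order one. For $\Lambda>\Lambda_c$, any set $[a,\infty)$ with $\Lambda_c<a<\Lambda$ is a trap containing $\Lambda$ in its interior. This proves Result 3(a).

Now let $\Lambda>\Lambda_c$ and $S=\sup_T\zeta(T)$. Then $\zeta(T)>0$ for large $T$, so $S>0$. The potential in (7) differs from $\Lambda/T$ by at most $\Lambda$, so

$$
S=\sup_T\Big(\frac\Lambda T-\frac{\pi^2}{T^2}\Big)+O(\lambda)=\frac{\lambda^2}4+O(\lambda).
$$

This gives the stated properties of $w$.

The reset corresponds to $\sigma=-\kappa^2$, where $\kappa>0$ and $\kappa^2=g\lambda^2/2$. Lemma 1 applies both before and after it.

**The case $\kappa^2<S$.** Choose $T_0$ with $\zeta(T_0)>\kappa^2$, and put $a=\Lambda/(1-e^{-T_0})$. For $Y\ge a$ and $\sigma\in\{0,-\kappa^2\}$, Sturm comparison gives $T(Y)<T_0$. Hence $\mathcal P(Y)>ae^{-T_0}+\Lambda=a$, and $[a,\infty)$ is a trap at both loads. By Lemmas 2 and 3, it remains to show that at $\sigma=0$ the iterates of $\Lambda$ eventually exceed $a$.

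At $\sigma=0$, write $\mathcal P(Y)-Y=\Lambda-F(Y)$ with $F(Y)=Y(1-e^{-T(Y)})$, for $Y>\Lambda_c$. Let $\psi''+Ye^{-s}\psi=0$ with $\psi(0)=0$ and $\psi'(0)=1$. The Wronskian formula for the motion of a zero, and integration of $(\psi'^2+Ye^{-s}\psi^2)'$, give

$$
\frac{dT}{dY}=-\frac{\int_0^Te^{-s}\psi^2}{\psi'(T)^2},\qquad Y\int_0^Te^{-s}\psi^2=1-\psi'(T)^2.
$$

Therefore $dF/dY=1-e^{-T}/\psi'(T)^2$. This is positive, because $(e^s\psi'^2+Y\psi^2)'=e^s\psi'^2$ implies $e^T\psi'(T)^2>1$.

Since $F(a)<\Lambda$, each iterate in $[\Lambda,a]$ increases by at least $\Lambda-F(a)>0$. The iterates thus exceed $a$ after finitely many steps.

**The case $\kappa^2>S$.** We make two observations at $\sigma=-\kappa^2$.

First, $\mathcal P(Y)<Y$ whenever $T=T(Y)$ is finite. Indeed, the largest Dirichlet eigenvalue of $\partial_s^2+Ye^{-s}$ on $(0,T)$ is then $\kappa^2>\zeta(T)$. Since this eigenvalue increases with $Y$, we get $Y>\Lambda/(1-e^{-T})$, which is the claim.

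Second, along a sequence approaching the limit, a slip whose mark tends to $\Lambda$ is eventually the last slip. By the definition of $S$, the Dirichlet operator $\partial_s^2+\Lambda e^{-s}$ on the half-line is bounded above by $S<\kappa^2$. The limiting $\psi$ therefore has no further zero and does not decay, so $v\to-\kappa$. By Lemma 2 and (S9), the actual solution enters

$$
\{-2\kappa\le v\le0,\quad\|y\|_*\le\kappa^2/4,\quad|\eta+\kappa^2|\le\kappa^2/4\}
$$

without slipping again. Near the limit, (S4)–(S7) show that the flow points inward on every face of this set.

Suppose now that, along a sequence approaching the limit, the reset solutions slip infinitely often, with marks $Y_j$. Pass to a subsequence on which $\limsup_jY_j$ tends to some $\bar Y$. On a further subsequence, choose an index $j$ for each solution so that $Y_j\to\bar Y$ and $Y_{j-1}\to Y\le\bar Y$.

If the time between these two slips stays bounded along a subsequence, Lemma 2 gives $\bar Y=\mathcal P(Y)<Y$, which is impossible. Otherwise, apply Lemma 2 from an arbitrarily long fixed time $r$ before slip $j$. This gives $|\bar Y-\Lambda|\le Ce^{-r}$, so $\bar Y=\Lambda$. That contradicts the second observation.

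Near the limit, each reset solution therefore has finitely many slips. By Lemma 1 its line angles are bounded, so it tends to a fixed point. ∎

## Supplementary Note 7: Bursts of Slips

Take $n=3$, $M=m_2=1$, $D_1=3$, $K_2=2$, and $P_2=0$. Then

$$
\hat h(a)=\frac{a^2+D_2a+2}{(a+3)(a^2+D_2a+2)+2(a+D_2)}.
$$

As $D_2\to\infty$, the poles tend to $-1,-2,-\infty$, with residues tending to $-1,2,0$. Hence

$$
\sup_{t\ge0}e^{t/2}|h(t)-h_\infty(t)|\to0,\qquad h_\infty(t)=2e^{-2t}-e^{-t}.
$$

The hypothesis of Result 2(a) is stable under such perturbations. The first $N$ zeros are simple and move continuously. After the last one, $|\psi(t)|/(t-t_N)$ is bounded away from zero and varies continuously with the potential, uniformly in $t$, as in Note 5. It therefore suffices to verify the hypothesis for $h_\infty$.

Put $b=\pi K$ and $V(t)=b\sum_{t_j\le t}h_\infty(t-t_j)$. Let $Z(t)$ count the zeros of (4) in $[0,t]$.

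**The limit $b\to\infty$.** Since $h_\infty\le1$, the gap after the $j$th zero is at least $\pi/\sqrt{bj}$. The zeros do not accumulate, and $Z(t)\le1+t\sqrt{bZ(t)}/\pi$. On bounded time intervals this gives

$$
Z=O(b),\qquad V=O(b^2),\qquad Z(t+r)-Z(t)\le1+Cbr.
$$

On $[0,0.1]$ we have $h_\infty\ge1/2$. There the gap after the $j$th zero is at most $\pi\sqrt{2/(bj)}$, so $Z(0.1)\ge cb$.

Every sequence $b\to\infty$ thus has a subsequence on which $Z/b$ converges locally uniformly to a locally Lipschitz function $Z_\infty$, with $Z_\infty(0.1)\ge c$. On that subsequence, $V/b^2\to U=h_\infty*\dot Z_\infty$ locally uniformly. Sturm comparison on short intervals gives $\dot Z_\infty=\sqrt{U_+}/\pi$. The function $\Phi=(e^{-t}-e^{-2t})*\dot Z_\infty$ satisfies

$$
\dot\Phi=U,\qquad \dot U+3U+2\Phi=\sqrt{U_+}/\pi,\qquad\Phi(1)>0.
$$

**Every limit becomes negative.** Suppose that $U\ge0$ for all time. Then $\Phi$ is nondecreasing and $\dot U\le1/(12\pi^2)-2\Phi$. This forces $\Phi$ to be bounded, so $U$ is integrable. At some time $t\ge1$ we therefore have $\sqrt U/\pi<\Phi(1)$. From then on $\dot U\le-\Phi(1)$, a contradiction.

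Once $U$ is negative it stays negative, because $e^tU$ is nonincreasing while $\dot Z_\infty=0$. Moreover, there is a single $T\ge1$ with $U(T)<0$ for every subsequential limit $U$. Otherwise a diagonal argument would produce a limit that is nonnegative for all time. Hence $V(T)<0$ for all large $b$.

**Prescribing the last zero.** The Prüfer angle of $\psi$ at time $T$ is continuous in $b$, since the zeros are simple and move continuously. It tends to infinity with $b$. For every sufficiently large $N$, there is therefore a large $b$ with $t_N=T$ and $V(T)<0$, where $V(T)$ includes the contribution of this zero.

Between zeros, $e^tV$ is nonincreasing. Hence $V$ stays negative after $T$, and $|\psi|$ is convex and increasing there. Thus $\psi$ has exactly $N$ zeros and is unbounded. Choosing $D_2$ large and then $d$ small, Result 2(a) gives Result 4. ∎
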